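# Polylogarithmic Price of Anarchy for Polynomial Bottleneck Games with Designed Routes in Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a polynomial bottleneck congestion game, a player pays the sum of $C_r^M$ over the resources $r$ that it uses. Here $C_r$ is the number of users of $r$ and $M\ge1$ is a fixed integer. The social cost is $\max_r C_r$. Kannan, Busch and Vasilakos showed that the price of anarchy with $m$ resources is $\Theta(m^{1/(M+1)})$, and their lower bound is an undirected network.

We show that in undirected networks this loss can be made polylogarithmic without changing the delays. Every such network has lists of permitted routes, one list per pair of nodes, such that for every set of players, every pure Nash equilibrium has congestion within a factor $(\log m)^{O(M)}$ of the optimum over *all* paths. The lists depend only on the network and on $M$. The routes are walks and contain deliberate detours. From any initial state, the same bound is reached after $\lceil\log_2 m\rceil$ rounds of best responses. In contrast, there are directed networks in which every choice of lists has price of anarchy $\Omega(m^{1/(M+1)})$.

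The upper bound uses two techniques. *Taming* embeds a switching network so that its connections share few resources. *Contraction* shows that best responses then reduce any large overload.

## I. Introduction

We consider atomic routing games in which the resources are the $m$ edges of a network. Each player connects a source to a destination and minimizes its own cost. The system is judged by the bottleneck congestion $C$, the largest number of players on one edge. Let $C^*$ be the least congestion that a central planner could achieve.

The worst equilibrium ratio $C/C^*$ depends strongly on the player costs. When delays grow exponentially with congestion, it is polylogarithmic [12]. Kannan, Busch and Vasilakos [13] proposed polynomial delays $C_r^M$, which model quantities such as delivery time and energy. They obtained the tight bound $\Theta(m^{1/(M+1)})$.

The cause of this loss is simple. Join two nodes by one edge and by $k$ disjoint paths of length $k^M$. If $k$ players all use the single edge, none of them gains by moving. A sum of polynomial delays does not distinguish one overloaded edge from many lightly loaded ones.

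These results suggest a choice between realistic costs and a small price of anarchy. However, an operator who cannot change the physical delays may still decide which routes are offered. We ask whether this is enough when the decision is made once, with no knowledge of the traffic, and all players with the same endpoints receive the same offer.

Offering one route per pair fails. In any bounded-degree network, some permutation of the nodes then causes congestion $\Omega(\sqrt m)$ [4], although $C^*$ is logarithmic on expanders. The players therefore need alternatives, and their own costs must lead them to good ones.

### A. Contributions

A *route system* gives each ordered pair of nodes a nonempty list of walks between them. The players choose from these lists. The benchmark $C^*$ remains the optimum over all paths, permitted or not.

**Theorem 1.1.** *Fix an integer $M\ge1$. Every connected undirected network with $m\ge2$ edges, each with delay $C_r^M$, has a route system such that, for every set of players, every pure Nash equilibrium satisfies*
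$$C=O(\log^{10M+27}m)\cdot C^*.$$
*The same bound holds after $\lceil\log_2 m\rceil$ rounds of best responses from any state. A description of the route system can be computed in randomized polynomial time.*

For linear delays, this replaces $\Theta(\sqrt m)$ by a polylogarithm. No tolls are charged. Randomness is used only to find the lists, and the players may be chosen by an adversary who knows them. We have not optimized the exponent.

The theorem concerns congestion only. Our routes may revisit nodes and edges, and we do not compare their lengths or costs with those in the unrestricted game.

Undirectedness is essential.

**Theorem 1.2.** *For every integer $M\ge1$ there are arbitrarily large directed acyclic networks with $m$ arcs and the following property. For every route system, some set of players has $C=\Omega(m^{1/(M+1)})\cdot C^*$ in every Nash equilibrium.*

Thus the bound of [13] remains optimal for directed networks even when the strategy sets can be designed.

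To prove Theorem 1.1, we build an overlay: a tree of switches joined by parallel trunks. Obedient players could balance their load on it. Selfish players respond to the edges underneath it, and this creates two difficulties.

First, overlay connections share edges. One long, heavily loaded connection may pass through most of a small switch and drive that switch's users onto the few remaining options. The effect can repeat at many length scales. Our *taming* lemma (Lemma 3.3) prevents it. Any edge lengths can be increased, at a constant-factor cost in total length, so that no shortest path covers much of any switch.

Second, a player who changes trunks must cross the adjacent switches differently, and this may cost more than it saves. We lengthen the trunks by detours until they dominate the switches. This gives a *contraction* (Lemma 4.2): if the current trunk loads are at most a large value $K$, and the switch loads are correspondingly bounded, then a best response pays only for trunks of load at most $K/8$.

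### B. Related Work

Congestion games have pure Nash equilibria by Rosenthal's theorem [18], and the price of anarchy is due to Koutsoupias and Papadimitriou [14]. Bottleneck games in which a player pays for its worst edge were studied in [2], [5]. Our model is that of [13], and the polylogarithmic bound for exponential delays is from [12].

Other ways to improve equilibria include deleting edges for a known demand [19], modifying latencies [7] and charging demand-independent tolls [8]. These works concern total latency.

Räcke [16], [17] proved that undirected networks admit oblivious routings with polylogarithmic, and eventually logarithmic, competitive ratio. An oblivious routing prescribes probabilities, which selfish players have no reason to follow. Semi-oblivious routing [21] fixes lists of paths in advance, but a planner who knows the demand selects from them. The deterministic local routing rules of [10] also assume that the rules are obeyed.

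The closest result on equilibria that we know follows from Goranci, Henzinger, Räcke and Sricharan [9]. They show that suitable resistances make a single electrical routing logarithmically competitive. In game terms, this gives a logarithmic price of anarchy for nonatomic traffic with one destination and linear delays whose coefficients are redesigned. Theorem 1.1 uses a different form of control. It covers atomic players, arbitrary source–destination pairs and every fixed degree, with the delays unchanged.

Several ingredients are borrowed. We use Räcke's decomposition [16] in the form given by Harrelson, Hildrum and Rao [11]. The overlay is a fat-tree [15] of folded Beneš networks [3]. Lemma 4.1 is the counting argument behind Cantor's nonblocking networks [6], and routing through a random intermediate node is due to Valiant and Brebner [20]. The new steps are the taming lemma, the resulting embedding and the contraction argument.

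### Outline of Paper

Section II defines the games and the overlay. Section III embeds the overlay in the network. Section IV proves Theorem 1.1, and Section V proves Theorem 1.2.

## II. Definitions

Until Section V, a *network* is a connected undirected multigraph $G=(V,R)$ without loops, with $m=|R|\ge2$. Its edges are the resources. We write $\log$ for $\log_2$. For a function $f$ on $R$ and a set or walk $Q$, we write $f(Q)$ for the sum of $f$ over the distinct resources of $Q$.

A *route system* $\mathcal P$ assigns to each pair $s\ne t$ a nonempty finite set $\mathcal P(s,t)$ of walks from $s$ to $t$. Together with a finite set of players, it defines a congestion game.

- Player $i$ has endpoints $s_i\ne t_i$. Its strategy $S_i$ is the set of resources of a walk in $\mathcal P(s_i,t_i)$.
- In a state $S$, the congestion $C_r$ is the number of players with $r\in S_i$.
- Player $i$ pays $\sum_{r\in S_i}C_r^M$. The social cost is $C=\max_r C_r$.

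Repeated traversals of a resource are thus counted once. Remark 4.4 treats the other convention.

A *Nash equilibrium* is a state in which every player uses a best response. A *round* is a finite sequence of moves in which every player moves at least once. Each move replaces one strategy by a best response, possibly the same strategy. We let $C^*$ be the minimum congestion when the players may use arbitrary paths.

The remaining definitions describe our route systems. For $U\subseteq V$, let $\partial U$ be the set of edges with exactly one end in $U$. The set $U$ *separates* a pair of nodes if it contains exactly one of them.

**Fact 2.1** ([11]). *One can compute in polynomial time a rooted tree of subsets of $V$, called clusters, with the following properties. The root is $V$, the leaves are the singletons, and the children of each non-leaf cluster partition it. The height is $h=O(\log m)$. If a multicommodity demand is such that each non-root cluster $U$ separates total demand at most $|\partial U|$, then it can be routed fractionally in $G$ with congestion at most $\alpha=O(\log^3m)$.*

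The bound in [11] is $O(\log^2|V|\log\log|V|)$. We take $\alpha\ge1$ and suppress clusters with a single child.

For a non-root cluster $W$, let $\widehat W$ be the tree edge from $W$ to its parent. For a non-leaf cluster $P$, put $b_P=\sum_W|\partial W|$, summed over its children. For a leaf, put $b_P=|\partial P|$. In both cases $|\partial P|\le b_P\le2m$.

Fix an integer $B\ge1$. A cluster $P$ is *large* if $b_P\ge B$, and *small* otherwise. A tree edge $\widehat W$ is *wide* if $|\partial W|\ge B$, and *narrow* otherwise. Both ends of a wide edge are large.

**The overlay.** The overlay is a graph with two kinds of edges, *cables* and *ties*.

*Switches.* Each large cluster has a switch, which is a butterfly of some dimension $d\ge1$. Its nodes are the pairs $(j,x)$ with $0\le j\le d$ and $x\in\{0,1\}^d$. A cable joins $(j-1,x)$ to $(j,x')$ when $x$ and $x'$ agree outside bit $j$. The nodes with $j=0$ are *ports*. From each port there is a unique ascending path to each node with $j=d$. A *traversal* from one port to another, possibly the same, ascends to any such node and then descends.

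*Leaders.* Each small cluster has a single overlay node, its leader.

*Trunks.* Each wide edge $\widehat W$, with parent cluster $P$, has $\lceil|\partial W|/B\rceil$ trunks. A trunk is a path of three cables from a port of $W$ to a port of $P$. These two ports serve no other trunk or tie.

*Ties.* Each narrow edge $\widehat W$ has one tie, of *weight* $|\partial W|$. At a small cluster, the tie ends at the leader. At a large cluster, it ends at a port. The tie to the parent has its own port. The ties to the children are grouped greedily, closing a group when its weight reaches $B$, and each group shares one port.

The ties ending at any overlay node have total weight at most $2B$. A large cluster $P$ needs at most $5b_P/B$ ports. We take the least sufficient $d\ge1$, so
$$2^d\le10\,b_P/B\le20m. \tag{1}$$

A *hub* is a large cluster or a wide tree edge. Every cable belongs to a hub. The cables of the switch of $P$ belong to $P$. The three cables of a trunk from $W$ to $P$ belong, in order, to $W$, $\widehat W$ and $P$.

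**The routes.** An *embedding* maps overlay nodes to nodes of $G$. It maps each cable to a walk, and each tie to a simple path, between the images of its ends. The leader or switch nodes of a leaf $\{v\}$ must map to $v$. A resource is *private* to a cable if it lies on that cable and on no other cable. It may lie on ties.

An embedding defines a route system. A route from $s$ to $t$ follows the tree path from $\{s\}$ to $\{t\}$. It takes the tie on each narrow edge and any one trunk on each wide edge. At each large cluster in the interior of the tree path, it takes any traversal between the two ports so determined.

Every player whose tree path contains $\widehat W$ must cross $\partial W$ in an optimal solution. Hence
$$\text{at most }|\partial W|\,C^*\text{ players use the tree edge }\widehat W. \tag{2}$$

## III. Network-to-Overlay Transformation

This section proves that the cables can be made almost disjoint, with prescribed relative sizes.

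**Theorem 3.1.** *There are $\Lambda=O(\log^6m)$ and an integer $\theta=\Theta(\log m)$, with $\theta\ge\max(2h,\log(20m))$, for which the following holds. Let $z,Z$ be any integers with $4\theta^2\le z\le Z$, and put $B=\lceil Z^2\Lambda\log m\rceil$. Give switch cables the parameter $z$ and trunk cables the parameter $Z$. Then there are an embedding and a scale $\ell_X\ge0$ for each hub $X$ such that:*

1. *Every resource lies on at most $\theta$ cables.*
2. *A cable of hub $X$ with parameter $k$ has at most $5k\ell_X$ resources. At least $k\ell_X/(4\theta)$ of them are private, and at most $\theta\ell_X$ are not.*
3. *The ties through any resource have total weight at most $\Gamma=\alpha h\theta B$.*

*Such an embedding can be found with probability at least $1-1/m$ in time polynomial in $m$ and $Z$.*

We first construct fractional flows and then sample the cables from them.

*Preliminaries.* For a leaf $P=\{v\}$, let $\mu_P$ be the point mass at $v$. For any other cluster $P$, choose uniformly one of the $b_P$ pairs $(W,r)$ with $W$ a child of $P$ and $r\in\partial W$. Let $\mu_P$ be the law of the end of $r$ in $W$. An edge that leaves $W$ from a node of $U\subseteq W$ also leaves $U$. Therefore
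$$b_P\,\mu_P(U)\le|\partial U|\qquad\text{for all clusters }U\subsetneq P. \tag{3}$$
For a wide edge $\widehat W$ with parent cluster $P$, put $b_{\widehat W}=|\partial W|$ and $\mu_{\widehat W}=(\mu_W+\mu_P)/2$. Every hub $X$ has $b_X\ge B$.

A *hub routing* $F$ gives each hub $X$ a distribution $F_X$ on oriented simple paths. It must be invariant under reversal, and the two ends must be independent with law $\mu_X$. The path is empty when its ends coincide. The congestion of $F$ is
$$\max_r\sum_X b_X\Pr_{Q\sim F_X}[r\in Q].$$

**Lemma 3.2.** *There is a hub routing $F^{\mathrm{base}}$ with congestion at most $\rho_0=4h\alpha$.*

*Proof.* Consider the demand $\sum_X b_X\,\mu_X\otimes\mu_X$ and a non-root cluster $U$. The measures of a cluster $P$ and of the tree edges to its children are supported in $P$. So $U$ separates their demands only if $U\subsetneq P$.

In that case, hub $P$ contributes at most $2b_P\mu_P(U)\le2|\partial U|$. The edges to the children $W$ contribute at most
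$$\sum_W|\partial W|\bigl(\mu_W(U)+\mu_P(U)\bigr)\le2|\partial U|.$$
Here we used (3), the bound $|\partial W|\le b_W$, and the fact that only one child meets $U$. There are at most $h$ choices of $P$. Apply Fact 2.1 and symmetrize. ∎

Set
$$\rho=5(\lceil\log m\rceil+2)\rho_0=O(\log^5m),\qquad \Lambda=16\rho\,(1+\ln 4m).$$

A *profile* for a hub $X$ consists of an integer $\ell_X\ge1$ and a distribution $D_X$ on simple paths with at most $\ell_X$ edges, whose first node has law $\mu_X$. Define
$$g_X(r)=\frac{b_X}{\ell_X}\Pr_{Q\sim D_X}[r\in Q].$$
Then $g_X(R)\le b_X$. A path $Q$ is *tame for $X$* if $g_X(Q)\le\Lambda$. Since $b_X$ is much larger than $\Lambda$, a tame path covers little of the profile.

**Lemma 3.3 (Taming).** *Suppose some hubs have profiles, and that, summing over these hubs,*
$$\sum_X\ell_X\,g_X(r)\le\rho\qquad\text{for every }r. \tag{4}$$
*Then there is a hub routing of congestion at most $5\rho_0$, all of whose paths are tame for all these hubs. It can be computed in polynomial time.*

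*Proof.* Let $y$ be any probability vector on $R$. We construct a hub routing on tame paths whose $y$-weighted average load is at most $4\rho_0$.

For lengths $w\ge0$ and a node $a$ in the support of $\mu_X$, let $\psi_X(a)$ be the expected $w$-length of a path from $F_X^{\mathrm{base}}$, given that it starts at $a$. Write $a(Q)$ for the first node of $Q$. Define a nonnegative linear operator $T$ by
$$(Tw)(r)=\sum_X\frac{b_X}{\ell_X}\,
\mathbb E_{Q\sim D_X}\Bigl[\mathbf 1_{r\in Q}\bigl(w(Q)+\psi_X(a(Q))\bigr)\Bigr].$$
Paths from $D_X$ have at most $\ell_X$ edges. By (4) and Lemma 3.2,
$$\|Tw\|_1\le\sum_X b_X\Bigl(\mathbb E_{D_X}w(Q)+\mathbb E_{F_X^{\mathrm{base}}}w(Q)\Bigr)\le2\rho\|w\|_1.$$
Hence the series $w=\sum_{j\ge0}(T/4\rho)^j(y+\mathbf 1/m)$ converges, and
$$w=y+\frac{\mathbf 1}{m}+\frac{Tw}{4\rho},\qquad \|w\|_1\le4. \tag{5}$$

Route every pair on a $w$-shortest path, using the same path in both directions. The total $w$-length of this routing is at most that of $F^{\mathrm{base}}$, which is at most $4\rho_0$. Since $y\le w$, the weighted average load is as required.

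We now show that every $w$-shortest path $Q'$ is tame for each hub $X$ with a profile. Put
$$\varphi(v)=\mathbb E_{c\sim\mu_X}\operatorname{dist}_w(v,c).$$
If $v$ lies on a path $Q$ from $D_X$, then $\varphi(v)\le w(Q)+\psi_X(a(Q))$. So (5) gives
$$w(r)\ge\frac{g_X(r)\,\varphi(v)}{4\rho}\qquad\text{for each end }v\text{ of }r. \tag{6}$$

Let $v_0$ minimize $\varphi$ on $Q'$. Follow $Q'$ from $v_0$ toward one end, through edges $r_1,\dots,r_q$ and nodes $v_1,\dots,v_q$. Put $\delta_j=\operatorname{dist}_w(v_0,v_j)$. Then $w(r_j)=\delta_j-\delta_{j-1}$. The triangle inequality gives $\delta_j\le\varphi(v_0)+\varphi(v_j)\le2\varphi(v_j)$. If $q\ge1$, it follows from (6) that
$$\sum_{j=1}^q g_X(r_j)\le8\rho\sum_{j=1}^q\frac{\delta_j-\delta_{j-1}}{\delta_j}
\le8\rho\Bigl(1+\ln\frac{\delta_q}{\delta_1}\Bigr)\le\frac\Lambda2,$$
because $\delta_1\ge1/m$ and $\delta_q\le4$. Adding the two sides of $v_0$ proves tameness.

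By the minimax theorem, some mixture of these routings has congestion at most $4\rho_0$. Each routing is found by solving a linear system and computing shortest paths, and its loads are at most $\sum_Xb_X=O(m^2)$. The multiplicative weights method [1] therefore finds a mixture of congestion at most $5\rho_0$ in polynomial time. ∎

The cables must be tame for the profiles from which the cables themselves are drawn. We resolve this circularity by fixing the short hubs first.

**Algorithm 1 (Choice of scales).** Initially no hub is frozen. For $\ell=0,1,2,4,\dots,2^{\lceil\log m\rceil}$:

1. Use Lemma 3.3 to compute a hub routing $F^\ell$ that is tame for all profiles defined so far.
2. Freeze every unfrozen hub $X$ with $\Pr_{Q\sim F_X^\ell}[|Q|\le\ell]\ge0.99$, and set $\ell_X=\ell$.
3. If $\ell>0$, let $\ell^-$ be the preceding value of $\ell$. Define $D_X$ for each newly frozen hub as follows: draw a path from $F_X^\ell$ or $F_X^{\ell^-}$, each with probability $1/2$, and discard all edges after the first $\ell$.

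Every hub is eventually frozen. There are $\lceil\log m\rceil+2$ routings, each of congestion at most $5\rho_0$, so (4) holds throughout.

**Lemma 3.4.** *For any hubs $X,Y$ of positive scale, every path in the support of $D_Y$ is tame for $X$.*

*Proof.* Let $Q$ be such a path. If $\ell_Y\le2\ell_X$, then (4) gives $g_X(Q)\le\ell_Y\rho/\ell_X\le2\rho\le\Lambda$. Otherwise $\ell_Y\ge4\ell_X$. Then $X$ was frozen before either routing that defines $D_Y$ was computed, so $Q$ is part of a path that is tame for $X$. ∎

*Proof of Theorem 3.1.* We build the cables from random paths of two kinds, connectors and spurs. All implied constants in this proof are absolute.

**Cores.** Fix a hub $X$ and write $\ell=\ell_X$. Call two nodes in the support of $\mu_X$ *near* if a path from $F_X^\ell$, conditioned on having these ends, has at most $\ell$ edges with probability at least $1/2$. The pairs that are not near have measure at most $0.02$.

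The *core* $A_X$ consists of the nodes that are near a set of $\mu_X$-measure at least $2/3$. By Markov's inequality,
$$\mu_X(A_X)\ge0.94.$$
If $\ell=0$, the core is a single node, and every cable of $X$ will be the empty walk at that node. In the next two paragraphs, assume $\ell>0$.

**Connectors.** To connect $a,a'\in A_X$, draw $c$ from $\mu_X$ conditioned on being near both. This event has probability at least $1/3$. Then draw paths from $a$ to $c$ and from $a'$ to $c$ according to $F_X^\ell$, conditioned on their ends and on having at most $\ell$ edges. These are the two *halves* of the connector.

**Spurs.** Hub $X$ was not frozen in the preceding step. So a path from $F_X^{\ell^-}$ has more than $\ell^-$ edges with probability greater than $0.01$. Both of its ends lie outside $A_X$ with probability at most $0.0036$. By symmetry, with probability at least $0.0032$ it has more than $\ell^-$ edges and starts in $A_X$. A *spur* is a path conditioned on this event and cut off after $\ell$ edges. It has at least $\ell/2$ edges. Its law is pointwise at most $625D_X$, and the law of its first node is at most $313\mu_X$.

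**The embedding.** Map each leader to any node of its cluster. Place all other overlay nodes independently, as follows.

- A node of the switch of $P$ has law $\mu_P$ conditioned on $A_P$.
- The first inner node of a trunk from $W$ to $P$ has law $\mu_W$ conditioned on $A_W\cap A_{\widehat W}$.
- The second inner node has law $\mu_P$ conditioned on $A_P\cap A_{\widehat W}$.

The last two events have probability at least $0.82$, since $\mu_W,\mu_P\le2\mu_{\widehat W}$. Thus each end of a cable of hub $X$ lies in $A_X$ and has law at most $4\mu_X$.

Consider a cable of positive scale with parameter $k$ and ends $a_0,a_{k+1}$. Draw $k$ independent spurs, with first nodes $a_1,\dots,a_k$. Join $a_j$ to $a_{j+1}$ by a connector for $0\le j\le k$. The cable follows the connectors in order, and at each $a_j$ with $1\le j\le k$ it goes out along the spur and back.

Call spurs and halves of connectors *pieces*. The cable has $3k+2\le5k$ pieces, each with at most $\ell_X$ edges. A half has law at most $313\cdot3\cdot2$ times $F_X^{\ell_X}$, and on paths with at most $\ell_X$ edges we have $F_X^{\ell_X}\le2D_X$. Hence
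$$\text{every piece of hub }X\text{ has law at most }4000\,D_X. \tag{7}$$

**Concentration.** The independent random objects are the node positions, the spurs and the internal random choices of each connector. Each piece depends on at most three objects, and each object affects at most eight pieces. So the pieces can be split into $O(1)$ families, each mutually independent.

We use the following form of the Chernoff bound. Suppose variables in $[0,\Delta]$ split into $O(1)$ independent families. Then their sum is at most twice its mean plus $O(\Delta\log m)$, except with probability $m^{-c}$, for any chosen constant $c$. We apply this polynomially many times. At the end, we take $\theta$ to be a sufficiently large multiple of $\log m$.

**Property 1.** By (1), hub $X$ has $O(Zb_X\log m/B)$ pieces. By (7) and (4), the expected number of pieces through any resource is
$$O(Z\rho\log m/B)=O(1/Z). \tag{8}$$
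So with high probability every resource lies on at most $\theta$ pieces, and hence on at most $\theta$ cables.

**Property 2.** Fix a hub $X$ of positive scale. Sum $g_X(Q)$ over all pieces $Q$ of all hubs. By Lemma 3.4, each term is at most $\Lambda$. By (8) and $g_X(R)\le b_X$, the mean is $O(b_X/Z)$. Also $\Lambda\log m\le B/Z^2\le b_X/Z$. So with high probability
$$\sum_Q g_X(Q)=O(b_X/Z). \tag{9}$$

Fix a cable of $X$, and let $E$ be the set of resources on all other cables. By (9), with high probability $g_X(E)=O(b_X/Z)$. Condition on any such set $E$.

Apart from the four halves of its first and last connectors, the pieces of our cable are jointly independent of $E$. By (7), each of these pieces $Q$ satisfies
$$\mathbb E\,|Q\cap E|\le4000\,\frac{\ell_X}{b_X}\,g_X(E)=O(\ell_X/Z).$$
There are at most $5Z$ of them, and each has at most $\ell_X$ edges. So with high probability they meet $E$ in $O(\ell_X\log m)$ resources. The four remaining halves add at most $4\ell_X$. Thus at most $\theta\ell_X$ resources of the cable are not private.

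The $k$ spurs have total length at least $k\ell_X/2$, and each resource lies on at most $\theta$ of them. Since $k\ge4\theta^2$, the number of private resources is at least
$$\frac{k\ell_X}{2\theta}-\theta\ell_X\ge\frac{k\ell_X}{4\theta}.$$

**Property 3.** Between the ends of each tie, place a demand equal to its weight. Fix a non-root cluster $U$. A tie from $W$ to its parent $P$ has both ends in $P$, so $U$ separates it only if $U\subsetneq P$. Unless $W=U$, its end in $U$ is then a leader or port of a strict ancestor of $U$.

A small ancestor has one leader. For a large ancestor $P$, the number of its ports placed in $U$ is a sum of independent indicators. By (1) and (3), its mean is at most $(10b_P/B)\cdot2\mu_P(U)\le20|\partial U|$. With high probability it is $O(|\partial U|\log m)$.

Each leader or port carries tie weight at most $2B$. So $U$ separates demand $O(hB\log m)\,|\partial U|$. By Fact 2.1, the ties can be routed fractionally with congestion $O(\alpha hB\log m)$. Choose one simple path for each tie independently from its flow. All weights are below $B$, so the Chernoff bound gives Property 3.

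All the distributions used have explicit supports of polynomial size, which gives the running time. ∎

## IV. Price of Anarchy

Apply Theorem 3.1 with
$$\sigma=2560\,\theta^3,\qquad z=32\,\theta^3(16\theta)^M,\qquad Z=176\,\theta^2z\,(16\theta\sigma)^M.$$
This fixes the route system. Now take any set of players. For the analysis only, put
$$u=2\Gamma C^*,\qquad K_0=1280\,\theta u.$$
The ties of a player are determined by its endpoints. By (2) and Property 3, at most $\Gamma C^*$ players have a tie through any given resource. Note also that $2BC^*\le u$.

### A. Best Responses in the Overlay

An *element* is a switch cable or a whole trunk. The scale of a switch cable of $P$ is $\ell_P$. The scale of a trunk from $W$ to $P$ is $\ell_W+\ell_{\widehat W}+\ell_P$. An element is *active* if its scale is positive. Inactive elements contain no resources. The private resources of a trunk are those of its three cables.

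A player is *exempt* at an active element if its ties cover more than half of that element's private resources. By double counting, at most $2\Gamma C^*=u$ players are exempt at any element. A player *pays for* an active element if its route uses the element and it is not exempt there.

A state has *level $K$* if at most $K/2$ players pay for each active trunk, and at most $\sigma K/2$ pay for each active switch cable. Suppose $K\ge K_0$. Including exempt players, each active trunk then has at most $K$ users, and each active switch cable has at most $\sigma K$. By Property 1,
$$C\le\Gamma C^*+\theta\sigma K. \tag{10}$$

For the next two lemmas, fix a state of level $K\ge K_0$ and one player. Let $N(x)$ be the number of *other* players who use the element or cable $x$.

**Lemma 4.1.** *In a switch of positive scale, any two ports are joined by a traversal all of whose cables $x$ have $N(x)\le\theta K$.*

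*Proof.* At most $K$ players enter or leave through any port. For the port of a trunk, this holds because the trunk is active. For a port of ties, (2) gives the bound $2BC^*\le K$.

Ascend from a fixed port to a uniformly random top node. The $j$th cable is uniform over a set of $2^j$ cables. These cables can be reached only from the $2^{j-1}$ ports that agree with the fixed port in bits $j,\dots,d$. Their total load is therefore at most $2^{j-1}K$, and the expected load of the $j$th cable is at most $K/2$.

The same holds for the descent. So some traversal has total load at most $dK\le\theta K$. ∎

**Lemma 4.2 (Contraction).** *Suppose that a best response of the player pays for an active element $x$. Then $N(x)\le K/8$ if $x$ is a trunk, and $N(x)\le\sigma K/8$ if $x$ is a switch cable.*

*Proof.* Let $p(r)$ be the delay of $r$ if the player uses it. The cost of a strategy $S_i$ is then $p(S_i)$. By (10), every resource satisfies
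$$p(r)\le H:=(2\theta\sigma K)^M.$$
A private resource of a cable $c$ satisfies $p(r)\le(u+N(c))^M$. By Property 2, a cable $c$ of hub $X$ with parameter $k$ therefore satisfies
$$p(c)\le5k\ell_X\,(u+N(c))^M+\theta\ell_XH. \tag{11}$$

Let $x$ have scale $\lambda$ and parameter $k$. We will replace a portion of the route that contains every use of $x$, obtaining another permitted route. Let $E$ and $E'$ be the resources of the old and new portions, and let $E_0$ be those of the rest. Since the original route is a best response,
$$p(E_0\cup E)\le p(E_0)+p(E'),\qquad\text{so}\qquad p(E\setminus E_0)\le p(E').$$
The private resources of $x$ can lie in $E_0$ only through the player's ties, which cover at most half of them. Each has $p(r)\ge N(x)^M$. Property 2 gives
$$\frac{k\lambda}{8\theta}\,N(x)^M\le p(E'). \tag{12}$$

*Case 1: $x$ is a switch cable.* Replace the traversal containing $x$ by the one from Lemma 4.1. It has at most $2\theta$ cables, each with $u+N(c)\le2\theta K$. By (11),
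$$p(E')\le2\theta\bigl(5z\lambda(2\theta K)^M+\theta\lambda H\bigr).$$
Then (12) gives
$$N(x)^M\le80\theta^2(2\theta K)^M+\frac{16\theta^3}{z}H.$$
We have $\sigma K/8=160\theta^2\cdot2\theta K$ and $H=(16\theta)^M(\sigma K/8)^M$. So each term on the right is at most $\frac12(\sigma K/8)^M$.

*Case 2: $x$ is a trunk from $W$ to $P$.* By (2), some trunk $x'$ on the same tree edge has $N(x')\le BC^*\le u$. Replace $x$ by $x'$. Also replace the adjacent traversals by arbitrary ones that keep their far ports and reach the ports of $x'$. If $W$ is a leaf, there is no traversal at $W$ to replace.

The new traversals have at most $10\theta z(\ell_W+\ell_P)\le10\theta z\lambda$ resources. Applying (11) to the three cables of $x'$ gives
$$p(E')\le5Z\lambda(2u)^M+11\theta z\lambda H.$$
Then (12) gives
$$N(x)^M\le40\theta(2u)^M+\frac{88\theta^2z}{Z}H.$$
We have $K/8\ge80\theta\cdot2u$ and $H=(16\theta\sigma)^M(K/8)^M$. So each term on the right is at most $\frac12(K/8)^M$. ∎

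### B. Price of Anarchy for Arbitrary Undirected Networks

**Lemma 4.3.** *A round that starts at level $K\ge K_0$ ends at level $K/2$.*

*Proof.* Consider a move made at level $K$. By Lemma 4.2, each active trunk that the mover pays for has at most $K/8+1\le K/4$ users afterward. Each active switch cable that it pays for has at most $\sigma K/4$. No other element gains a paying user. So level $K$ persists throughout the round.

Suppose an active element has a paying user at the end of the round. That user moved during the round, so there is a last move in which the mover paid for this element. Just after that move, the number of paying users was at most $K/4$ for a trunk, or $\sigma K/4$ for a switch cable. It has not increased since. ∎

*Proof of Theorem 1.1.* Each player uses at least one edge in an optimal solution, so there are at most $mC^*$ players. Every state therefore has level $2^{\lceil\log m\rceil}K_0$. By Lemma 4.3, it has level $K_0$ after $\lceil\log m\rceil$ rounds.

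A Nash equilibrium admits a round that changes nothing, so it has level $K_0$ as well. In both cases, (10) gives
$$C\le\Gamma C^*+\theta\sigma K_0=O(\theta^5\Gamma)\,C^*.$$
For fixed $M$, we have $Z=O(\log^{5M+5}m)$, $B=O(\log^{10M+17}m)$ and $\Gamma=O(\log^{10M+22}m)$. The bound follows. The embedding from Theorem 3.1 is the required description of the route system. ∎

**Remark 4.4.** The proof covers two variants of the model.

*Weighted players.* Let congestion be total weight, and let $C^*$ be the unsplittable optimum. Replace every count of players by their total weight. One player has weight at most $C^*$, which is absorbed by $u$ in Lemma 4.2 and by $K/8$ in Lemma 4.3. The same route system gives the same bound after $\lceil\log m\rceil$ rounds, and in every pure equilibrium that exists.

*Counting every traversal.* Suppose each traversal of a resource adds to its congestion and is paid for separately. A route traverses a resource at most $4\theta+2h\le5\theta$ times. The amount paid for a used resource is nondecreasing in the number of traversals, and lies between $p(r)$ and $\gamma p(r)$, where $\gamma=(5\theta)^{M+1}$. Hence (12) holds with $\gamma p(E')$ on the right. Multiplying the constants $2560$, $32$, $176$ and $1280$ in our parameters by $\gamma$ restores Lemma 4.2. The final congestion increases by a further factor of at most $5\theta$, so the bound remains polylogarithmic for fixed $M$.

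## V. Lower Bound

In a directed network, a route system gives a nonempty list of directed walks to every pair $(s,t)$ for which $t$ is reachable from $s$.

*Proof of Theorem 1.2.* Let $k\ge2$ and $\lambda=k^M+3$. All indices lie in $\mathbb Z_k$. The network has sources $s_i$, sinks $t_{j,j'}$ and the following arcs.

- Two directed paths of length $\lambda$ start at each $s_i$. They are *red road $i$* and *blue road $i$*. The roads are otherwise disjoint.
- There are $k$ red and $k$ blue *bridges*. Each is a single arc on new nodes.
- An arc joins the end of every road to the tail of every bridge of the same color.
- Arcs join the heads of red bridge $j$ and blue bridge $j'$ to $t_{j,j'}$.

The network is acyclic and has $m=2k\lambda+2k+4k^2=\Theta(k^{M+1})$ arcs. There are exactly two walks from $s_i$ to $t_{j,j'}$, one of each color.

Fix a route system. By symmetry, assume that it permits the red walk for at least half of the triples $(i,j,j')$. The sets $\{(i,j,i+\delta):i\in\mathbb Z_k\}$ partition the triples. So there are $j$, $\delta$ and a set $I$ with $|I|\ge k/2$ such that the red walk from $s_i$ to $t_{j,i+\delta}$ is permitted for all $i\in I$.

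For each $i\in I$, introduce two players. A *main* player goes from $s_i$ to $t_{j,i+\delta}$. A *background* player goes from $s_i$ to the end of blue road $i$, and that road is its only walk. If all main players use blue, the congestion is $2$. Hence $C^*\le2$.

In any state, a main player who uses red pays at most $\lambda+k^M+2<2\lambda$. If blue is permitted, it costs at least $2^M\lambda\ge2\lambda$, because of the background player. So in every Nash equilibrium, all main players use red bridge $j$. Therefore
$$\frac{C}{C^*}\ge\frac k4=\Omega\bigl(m^{1/(M+1)}\bigr).\qquad∎$$

## VI. Conclusions

For delays $C_r^M$ of fixed degree, the effect of designing the strategy sets depends on whether the network is directed. In every undirected network, one demand-independent system of walks makes all pure equilibria polylogarithmically close to the unrestricted optimum. In directed networks, the worst-case ratio remains $\Theta(m^{1/(M+1)})$.

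Three questions remain open. Our contraction argument uses detours, and we do not know whether simple paths suffice. We also do not know whether route length can be controlled together with congestion. Finally, suppose all paths stay available and the designer only chooses a coefficient for each delay. It is open whether this can give a subpolynomial ratio for arbitrary source–destination pairs in every undirected network.

## References

[1] S. Arora, E. Hazan and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing* 8, 2012.

[2] R. Banner and A. Orda. Bottleneck routing games in communication networks. *IEEE Journal on Selected Areas in Communications* 25(6), 2007.

[3] V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic.* Academic Press, 1965.

[4] A. Borodin and J. E. Hopcroft. Routing, merging, and sorting on parallel models of computation. *Journal of Computer and System Sciences* 30, 1985.

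[5] C. Busch and M. Magdon-Ismail. Atomic routing games on maximum congestion. *Theoretical Computer Science* 410(36), 2009.

[6] D. G. Cantor. On non-blocking switching networks. *Networks* 1, 1971.

[7] G. Christodoulou, K. Mehlhorn and E. Pyrga. Improving the price of anarchy for selfish routing via coordination mechanisms. arXiv:1202.2877, 2012.

[8] R. Colini-Baldeschi, M. Klimm and M. Scarsini. Demand-independent optimal tolls. arXiv:1708.02737, 2017.

[9] G. Goranci, M. Henzinger, H. Räcke and A. R. Sricharan. Single electrical routing is an optimal oblivious routing. arXiv:2612.36280, 2026.

[10] B. Haeupler, S. Patel, A. Roeyskoe, C. Stein and G. Zuzic. Polylog-competitive deterministic local routing and scheduling. arXiv:2403.07410, 2024.

[11] C. Harrelson, K. Hildrum and S. Rao. A polynomial-time tree decomposition to minimize congestion. *SPAA*, 2003.

[12] R. Kannan and C. Busch. Bottleneck routing games with low price of anarchy. arXiv:1003.4307, 2010.

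[13] R. Kannan, C. Busch and A. V. Vasilakos. Polynomial bottleneck congestion games with optimal price of anarchy. arXiv:1010.4812, 2010.

[14] E. Koutsoupias and C. Papadimitriou. Worst-case equilibria. *STACS*, 1999.

[15] C. E. Leiserson. Fat-trees: universal networks for hardware-efficient supercomputing. *IEEE Transactions on Computers* C-34(10), 1985.

[16] H. Räcke. Minimizing congestion in general networks. *FOCS*, 2002.

[17] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. *STOC*, 2008.

[18] R. W. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *International Journal of Game Theory* 2, 1973.

[19] T. Roughgarden. On the severity of Braess's paradox: designing networks for selfish users is hard. *Journal of Computer and System Sciences* 72, 2006.

[20] L. G. Valiant and G. J. Brebner. Universal schemes for parallel communication. *STOC*, 1981.

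[21] G. Zuzic, B. Haeupler and A. Roeyskoe. Sparse semi-oblivious routing: few random paths suffice. arXiv:2301.06647, 2023.
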